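# Critical Hessian Regularity for Stability of the Double Inertial Tseng Method in Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when weak convergence of the double inertial Tseng method for minimizing $g+h$ can be strengthened to Lipschitz or Hölder dependence of the limit on the starting points. We assume that $g$ is convex with an $L$-Lipschitz gradient and a $\nu$-Hölder Hessian, that $h$ is proper, convex and lower semicontinuous, and that the parameters are admissible constants with step size $\tau<1/L$. There is a critical exponent. It equals $2/5$, unless a number determined by the inertial and relaxation parameters is an integer. In that case, which includes Tseng's original method, it equals $1/3$. Above the critical exponent the limit is Lipschitz on bounded sets, and at the critical exponent it is Hölder. Below it, the worst-case Lipschitz constant of the $N$-th iterate is $\exp(\Theta(N^\gamma))$ for an explicit $\gamma>0$, and there is a problem in $\ell^2$ whose limit is not Hölder of any order.

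*Key words and phrases.* convex minimization; Tseng's method; inertia; stability; lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the convex minimization problem

$$\min_{x\in\mathcal H}F(x):=g(x)+h(x),\tag{1.1}$$

where $g$ is convex with $L$-Lipschitz gradient, $h$ is proper, convex and lower semicontinuous, and the solution set $\Gamma$ is nonempty. For $\tau<2/L$, the proximal gradient method $w_{k+1}=\operatorname{prox}_{\tau h}(w_k-\tau\nabla g(w_k))$ iterates a nonexpansive map. The solution that it selects is therefore a 1-Lipschitz function of the starting point. Nonexpansiveness also underlies the stability analysis of Hardt, Recht and Singer [4].

Tseng [7] added a second gradient evaluation to this method, and Wang et al. [9] combined Tseng's method with two inertial extrapolations. Mokaba et al. [6] applied a double inertial scheme to (1.1) and stated a weak convergence theorem for it. With constant parameters, their scheme is the following.

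---

**Algorithm 1.1.** Given $\xi=(w_0,w_1)$, compute for $k\ge1$

$$\begin{cases}z_k=w_k+\beta(w_k-w_{k-1}),\qquad u_k=w_k+\theta(w_k-w_{k-1}),\\ y_k=\operatorname{prox}_{\tau h}(u_k-\tau\nabla g(u_k)),\\ v_k=y_k+\tau(\nabla g(u_k)-\nabla g(y_k)),\\ w_{k+1}=(1-\delta)z_k+\delta v_k.\end{cases}$$

---

Tseng's method is the case $(\theta,\delta)=(0,1)$. The self-adaptive rule of [6], in the form used in [6, (3.11)], returns the constant step $\tau=\tau_1$ when its increments $\lambda_k$ vanish and $\tau_1L\le\mu<1$. We omit the stopping test.

It is natural to try to add to the theorem of [6] the stability that the proximal gradient method has. Earlier work suggests obstacles. Gorbunov, Loizou and Gidel [3] showed that one extragradient step can be expansive for a cocoercive operator. Zhang et al. [10] bounded the sensitivity of the extragradient method on convex-concave problems, by bounds that deteriorate with the number of iterations. Exponential sensitivity to the starting point was proved by Attia and Koren [1] for Nesterov's method and by Vansover-Hager et al. [8] for mirror descent.

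In this paper we find exactly how much regularity of $\nabla^2g$ makes Algorithm 1.1 stable. To our knowledge, no such threshold was known, even for Tseng's method. Put

$$\alpha=(1-\delta)\beta+\delta\theta,\qquad c=\frac{1-\alpha}{\delta}.$$

For a $\nu$-Hölder Hessian, define $\nu_*$, $a$ and $\gamma$ by the following table.

| | critical exponent $\nu_*$ | $a$ | $\gamma=1-6a$ |
|---|---|---|---|
| $c\notin\mathbb N$ | $2/5$ | $\nu/(2+\nu)$ | $(2-5\nu)/(2+\nu)$ |
| $c\in\mathbb N$ | $1/3$ | $\nu/2$ | $1-3\nu$ |

Under Assumption 3.1 below, Theorems 3.1 and 4.1 show that **the limit is Hölder in the starting points, on bounded sets and for every problem, if and only if $\nu\ge\nu_*$**. For $\nu>\nu_*$ it is Lipschitz. For $\nu<\nu_*$ the worst-case Lipschitz constant of $w_N$ is $\exp(\Theta(N^\gamma))$.

Both cases occur among the parameters of [6]. If $\beta=1/10$ and $\delta=1/5$, the critical exponent is $1/3$ for $\theta=3/5$ and $2/5$ for every other $\theta\in(1/10,1]$.

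The mechanism is as follows. Tilting the Hessian back and forth through an angle $\eta$ amplifies a perturbation by $1+\eta^2$ per step. A run of $K$ steps can spend only about $K^{-3}$ of convexity per step. A modification of $g$ of radius $r$ costs $r^{2+\nu}$ and tilts the Hessian by $r^\nu$, which leads to $2/5$. When $c$ is an integer, $u_{k+c}$ typically falls within about $K^{-3/2}$ of $y_k$. This forces a smaller radius and leads to $1/3$.

## 2. Preliminaries

**Definition 2.1.** Let $0<\nu\le1$ and $L,\rho>0$. The class $\mathcal P_\nu(L,\rho)$ consists of the problems (1.1), on any real Hilbert space, such that $0\in\Gamma$, $g$ is twice differentiable, and

$$0\preceq\nabla^2g\preceq LI,\qquad \|\nabla^2g(x)-\nabla^2g(y)\|\le\rho\|x-y\|^\nu .$$

Let $\mathcal B_R=\{(w_0,w_1):\|w_0\|^2+\|w_1\|^2\le R^2\}$. We denote by $\mathrm{Lip}_N$ the supremum, over this class, of the Lipschitz constant of $\xi\mapsto w_N$ on $\mathcal B_R$.

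The condition $0\in\Gamma$ only fixes the origin. We write $G=\nabla g$ and

$$D(x,y)=g(x)-g(y)-\langle G(y),x-y\rangle,\qquad S(x,y)=D(x,y)+D(y,x).$$

**Lemma 2.1.** *Let $g$ be convex with $L$-Lipschitz gradient, $L\le1$. Then:*

1. *$\|G(x)-G(y)\|^2\le 2LD(x,y)\le L^2\|x-y\|^2$, and $\|G(x)-G(y)\|^2\le LS(x,y)$;*
2. *$\langle G(u)-G(y),x-y\rangle\le S(x,y)+S(u,y)$;*
3. *$D(x',y)\le2D(x,y)+\|x'-x\|^2$.*

*Proof.* Part 1 is standard [2, Chapter 18]. Part 2 follows from the identity

$$D(x,u)=D(x,y)+D(y,u)+\langle G(y)-G(u),x-y\rangle$$

and $D\ge0$. Part 3 follows from the same identity, part 1 and Young's inequality. □

**Lemma 2.2** (Opial; see [2]). *Let $\Gamma\neq\emptyset$. If $\|x_k-x^*\|$ converges for every $x^*\in\Gamma$ and all weak cluster points of $\{x_k\}$ lie in $\Gamma$, then $\{x_k\}$ converges weakly to a point of $\Gamma$.*

The next lemma uses a Taylor expansion of a nonnegative function, as in Glaeser's inequality.

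**Lemma 2.3.** *Let $g$ be as in Definition 2.1 and $\bar x=(x+x')/2$. For every $y$,*

$$\nabla^2g(x)+\nabla^2g(x')-2\nabla^2g(\bar x)\succeq-(2+4\rho)\big(D(x,y)+D(x',y)\big)^{\nu/(2+\nu)}I .$$

*Proof.* The function $\chi(d)=g(x+d)+g(x'+d)-2g(\bar x+d)$ is nonnegative, and $\chi(0)\le D(x,y)+D(x',y)$. For a unit vector $d$ and $r>0$,

$$0\le\chi(rd)+\chi(-rd)\le2\chi(0)+r^2\langle\nabla^2\chi(0)d,d\rangle+4\rho r^{2+\nu}.$$

Take $r^{2+\nu}=\chi(0)$, or let $r\to0$ if $\chi(0)=0$. □

## 3. Main Results

**Assumption 3.1.**

- (A1) The problem belongs to $\mathcal P_\nu(L,\rho)$, and $\xi\in\mathcal B_R$.
- (A2) $0<\tau L<1$.
- (A3) $\beta\in[0,1)$, $\theta\in[0,1]$, $\delta\in(0,1]$ and $\alpha<1$. With $\kappa=\frac{\alpha}{1-\alpha}-\theta$, either $1+2|\kappa|<c$ or $(\theta,\delta)=(0,1)$.

In the last case of (A3), $\kappa=0$ and $c=1$.

**Remark 3.1.** Every constant choice allowed by [6, Assumption 3.1] satisfies (A3). Put $e=(1-\delta)/\delta$ and $b=1-\beta$. That assumption gives $eb^2>2$, so $c=eb+1-\theta>2$. Since $\kappa=(1+e)/c-1-\theta$,

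$$1+2\kappa\le\frac2{eb}+\frac2b-1-2\theta<b+eb-1-2\theta\le c .$$

Since $\alpha/(1-\alpha)\ge\theta/c$, we also have $1-2\kappa\le3-2/c<c$.

By rescaling the objective and the variable, we assume in all proofs that $\tau=R=1$, so $L<1$. The letter $C$ denotes constants that depend only on $\beta,\theta,\delta,\tau,L,\rho,\nu,R$. Put

$$m_k=w_k-w_{k-1},\quad x_k=w_k+\tfrac{\alpha}{1-\alpha}m_k,\quad p_k=u_k-y_k,\quad \Delta_k=G(u_k)-G(y_k),\quad q_k=u_k-v_k .$$

Algorithm 1.1 gives the linear relations

$$m_{k+1}=\alpha m_k-\delta q_k,\quad x_{k+1}=x_k-\frac{q_k}{c},\quad y_k=x_k-\kappa m_k-p_k,\quad p_k=q_k+\Delta_k,\tag{3.1}$$

together with

$$q_k-G(y_k)\in\partial h(y_k),\qquad \|\Delta_k\|\le L\|p_k\|.\tag{3.2}$$

The relations (3.1) still hold after translating $x_k$ and $y_k$ by a fixed vector. They also hold for the difference of two runs, and in particular for the difference between a run and its time shift.

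**Lemma 3.1.** *For any sequences satisfying (3.1), with sums over $K\le k\le n$,*

$$c\|x_{n+1}\|^2+2\sum\Big[\langle q_k,y_k\rangle+\big(1-\tfrac1{2c}\big)\|q_k\|^2+\kappa\langle q_k,m_k\rangle+\langle q_k,\Delta_k\rangle\Big]=c\|x_K\|^2,\tag{3.3}$$

$$\Big(\|m_{n+1}\|^2+\sum\|m_k\|^2\Big)^{1/2}\le C\|m_K\|+\frac1c\Big(\sum\|q_k\|^2\Big)^{1/2},\tag{3.4}$$

$$c\|x_{n+1}\|^2+\sum\big[2\langle q_k,y_k\rangle+\|p_k\|^2-\|\Delta_k\|^2\big]\le c\|x_K\|^2+C\|m_K\|^2 .\tag{3.5}$$

*Proof.* Expanding $\|x_k-q_k/c\|^2$ and summing gives (3.3). Young's convolution inequality and $\delta/(1-\alpha)=1/c$ give (3.4). By (3.4) and (A3),

$$\sum\big[(1-1/c)\|q_k\|^2+2\kappa\langle q_k,m_k\rangle\big]\ge-C\|m_K\|^2 .$$

Since $\|q_k\|^2+2\langle q_k,\Delta_k\rangle=\|p_k\|^2-\|\Delta_k\|^2$, inequality (3.5) follows from (3.3). □

Assumption 3.1 is in force from now on. Let $\varepsilon_k^2=\|p_k\|^2+\|m_k\|^2$.

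**Lemma 3.2.** *The iterates converge weakly to a point $w_\infty\in\Gamma$, and $\sum_k k\varepsilon_k^2\le C$.*

*Proof.* Let $f_k=F(y_k)-\min F$. By (3.2), $q_k\in\partial F(y_k)$, so $\langle q_k,y_k\rangle\ge f_k$. Hence (3.4) and (3.5) give $\sum(f_k+\varepsilon_k^2)\le C$. After translation by $x^*\in\Gamma$, inequality (3.5) shows that $\|x_k-x^*\|$ converges. Since $f_k\to0$ and $x_k-y_k\to0$, all weak cluster points lie in $\Gamma$. Lemma 2.2 and $x_k-w_k\to0$ give weak convergence.

Now translate by $y_j$ and start at $K=j$. We have $\langle q_k,y_k-y_j\rangle\ge f_k-f_j$ and $\|x_j-y_j\|\le C\varepsilon_j$. By (3.4) and (3.5), there are constants $\eta,C_1>0$ such that, for all $j,M\ge1$,

$$\sum_{k=j}^{j+M-1}(2f_k+\eta\varepsilon_k^2)\le2Mf_j+C_1\varepsilon_j^2 .$$

Multiply by $\min(j,n)$ and sum over $j$. On the left, the index $k$ receives weight at least $M(\min(k,n)-M)$. Therefore

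$$(M\eta-C_1)\sum_k\min(k,n)\varepsilon_k^2\le M^2\sum_k(2f_k+\eta\varepsilon_k^2).$$

Fix $M>C_1/\eta$ and let $n\to\infty$. □

The next lemma makes the budget $K^{-3}$ precise. Its proof uses multipliers in the manner of Zames and Falb; see [5] for their use in optimization. We write $U$ for the delay $(Uq)_k=q_{k-1}$ on $\ell^2(\mathbb Z,\mathcal H)$.

**Lemma 3.3.** *Let*

$$E_k=\|\Delta_k\|^2+\|p_{k+1}-p_k\|^2+\|m_{k+1}-m_k\|^2+S(y_{k+1},y_k).$$

*Then $\sum_k k^2E_k\le C$.*

*Proof.* Fix $K\ge1$ and an integer $J\geq1$ to be chosen. Put $M=4^J$ and $\epsilon^2=\sum_{k=K}^{K+M}\varepsilon_k^2$. Constants $C_J$ may depend on $J$, while constants $C$ do not. Set $p,q,\Delta,m$ equal to zero for $k<K$, and regard them as elements of $\ell^2(\mathbb Z,\mathcal H)$. Let

$$e=\langle\Delta,p\rangle=\sum_{k\ge K}S(u_k,y_k),\qquad S_n=\sum_{k\ge K}S(y_{k+n},y_k).$$

Lemma 2.1 gives $\|\Delta\|^2\le Le$.

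*Time shifts.* For $1\le n\le M$, apply (3.5) to the difference between the run shifted by $n$ and the run itself. Monotonicity of $\partial h$ gives

$$2S_n+\|(1-U^n)p\|^2\le\|(1-U^n)\Delta\|^2+C_J\epsilon^2 .$$

The last term absorbs the initial values and the $n$ entries created by truncation. Using $p=q+\Delta$ and (3.4), we obtain

$$\langle\Delta,(2-U^n-U^{-n})q\rangle\le C_J\epsilon^2,\tag{3.6}$$

$$S_n+\|(1-U^n)p\|^2+\|(1-U^n)q\|^2+\|(1-U^n)m\|^2\le Ce+C_J\epsilon^2 .\tag{3.7}$$

*Averages of the past.* Let $P_n=\frac1n\sum_{j=1}^nU^j$. For $k\ge K+n$ we have $(P_nq)_k=\frac cn(x_{k-n}-x_k)$, and $x=y+p+\kappa m$. Lemma 2.1(2) and (3.7) give

$$\langle\Delta,P_nq\rangle\le\frac cn\Big(S_n+e+\|\Delta\|\,\|(1-U^n)(p+\kappa m)\|\Big)+C_J\epsilon^2\le\frac Cne+C_J\epsilon^2 .\tag{3.8}$$

*Averaging over scales.* Let $P=\frac1J\sum_{i=J+1}^{2J}P_{2^i}$. At frequency $\omega\in[-\pi,\pi]$, the symbol of $P_n-P_n^*$ has modulus

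$$\frac2n\Big|\sum_{j=1}^n\sin j\omega\Big|\le2\min\Big\{n|\omega|,\frac{\pi}{n|\omega|}\Big\}.$$

Summing over dyadic $n\le M$, the symbol of $P-P^*$ has modulus at most $\frac CJ\min\{1,M|\omega|\}$. On the other hand,

$$\frac1M\sum_{n=1}^M|1-e^{in\omega}|^2\ge\frac1C\min\{1,M^2\omega^2\}.$$

Plancherel's theorem therefore gives

$$\|(P-P^*)q\|\le\frac CJ\max_{n\le M}\|(1-U^n)q\|.\tag{3.9}$$

The operator $2-P-P^*$ is a convex combination of the operators in (3.6). Hence (3.6)–(3.9) give

$$\begin{aligned}(1-L)e\le\langle\Delta,q\rangle&=\tfrac12\langle\Delta,(2-P-P^*)q\rangle+\tfrac12\langle\Delta,(P^*-P)q\rangle+\langle\Delta,Pq\rangle\\&\le\frac CJe+C_J\epsilon^2 .\end{aligned}$$

Fix $J$ so that $C/J\le(1-L)/2$. Then $e\le C\epsilon^2$, and (3.7) with $n=1$ yields $\sum_{k\ge K}E_k\le C\sum_{k=K}^{K+M}\varepsilon_k^2$. Multiply by $K$, sum over $K$, and apply Lemma 3.2. □

A bounded $\nu$-Hölder Hessian with $\nu>1/2$ is also $1/2$-Hölder. For the upper bounds we may thus assume $\nu\le1/2$. Define

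$$\Phi_N=\Big(\sum_{k=1}^Nk^{-4a/(1-2a)}\Big)^{1-2a}\le\begin{cases}C,&\nu>\nu_*,\\ C(1+\log N)^{2/3},&\nu=\nu_*,\\ CN^\gamma,&\nu<\nu_*.\end{cases}\tag{3.10}$$

For nonnegative $e_k$, Hölder's inequality gives

$$\sum_{k\le N}e_k^{2a}\le\Big(\sum_kk^2e_k\Big)^{2a}\Phi_N .\tag{3.11}$$

**Lemma 3.4.** *If $c\notin\mathbb N$, let $\psi_k=\|\nabla^2g(u_k)-\nabla^2g(y_k)\|$. If $c\in\mathbb N$, let $\psi_k=\|\nabla^2g(u_k)-\nabla^2g(y_{k-c})\|$ for $k>c$, and $\psi_k=0$ for $k\le c$. Then $\sum_{k\le N}\psi_k^2\le C\Phi_N$.*

*Proof.* Suppose first that $c\in\mathbb N$. By (3.1),

$$u_k-y_{k-c}=\Delta_{k-c}+q_{k-c}-\frac1c\sum_{j=1}^cq_{k-j}-\kappa(m_k-m_{k-c}).\tag{3.12}$$

Hence $\|u_k-y_{k-c}\|^2\le C\sum_{j=1}^cE_{k-j}$. The claim follows from (3.11) and Lemma 3.3, because $2a=\nu$.

Now suppose that $c\notin\mathbb N$. For $1\le n\le k/2$ put

$$\Sigma=\sum_{|j-k|\le n}\sqrt{E_j},\qquad \bar E_{k,n}=\frac1n\sum_{|j-k|\le n}E_j .$$

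Then $\Sigma^2\le3n^2\bar E_{k,n}$. Lemma 3.3 gives $\sum_{k\ge2n}k^2\bar E_{k,n}\le C$, uniformly in $n$.

By (3.1), $\|y_{j+1}-y_j+p_k/c\|\le C\Sigma$ for $|j-k|\le n$. With $Y(t)=y_k+tp_k$, it follows that

$$\|y_{k\pm n}-Y(\mp n/c)\|\le Cn\Sigma .$$

Expand $G(y_{k+n})-G(y_k)$ into its $n$ increments. The $j$-th increment has norm at most $\sqrt{E_j}$, and $\|y_{k+n}-y_k-n(y_{j+1}-y_j)\|\le Cn\Sigma$. Thus $S(y_{k+n},y_k)\le Cn\Sigma^2$, and the same holds for $y_{k-n}$. Lemma 2.1(3) and convexity now give

$$D(Y(t),y_k)\le Cn^4\bar E_{k,n}\qquad(|t|\le n/c).\tag{3.13}$$

We pass from second differences to first differences by Marchaud's dyadic argument. Fix a unit vector $d$ and put $H(t)=\langle\nabla^2g(Y(t))d,d\rangle\in[0,1]$. Let $n_i=\lceil c\rceil2^i$. If $i\geq1$ and $n_i\le k/2$, then Lemma 2.3 and (3.13) give

$$\frac{H(2^{i-1})-H(0)}{2^{i-1}}\le\frac{H(2^i)-H(0)}{2^i}+C2^{-i}\big(n_i^4\bar E_{k,n_i}\big)^a .$$

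The same inequality holds for $t\mapsto H(1-t)$. Sum over these $i$ and take the supremum over $d$. Since $Y(0)=y_k$ and $Y(1)=u_k$,

$$\psi_k\le\frac Ck+C\sum_{i\ge1:\ n_i\le k/2}2^{(4a-1)i}\bar E_{k,n_i}^{\,a}.$$

Here $a\le1/5$, so $\sum_i2^{(4a-1)i}<\infty$. Minkowski's inequality and (3.11) finish the proof. □

For integer $c$, Lemma 3.4 compares Hessians at different iterations. The next lemma shows that this is enough.

**Lemma 3.5.** *Let $c\in\mathbb N$, and put*

$$\mathcal K(\zeta)=\frac{\delta\zeta}{1-\alpha\zeta},\qquad \mathcal N(\zeta)=\zeta^c-\frac1c\sum_{j=1}^c\zeta^j+\kappa(1-\zeta^c)\mathcal K(\zeta).$$

*There is a constant $\eta>0$ with the following property. Let $B_k$, $k\in\mathbb Z$, be self-adjoint operators with $0\preceq B_k\preceq LI$ and $\|B_{k+1}-B_k\|\le\eta$. Let $B$ and $B'$ act on $\ell^2(\mathbb Z,\mathcal H)$ by multiplication by $B_k$ and $B_{k-c}$. Then*

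$$\begin{aligned}\mathcal Q(q,b):={}&\|b\|^2+\big(1-\tfrac1{2c}\big)\|q\|^2-\kappa\langle q,\mathcal K(U)q\rangle\\&+\big\langle q,(1-B'U^c)^{-1}\big[(U^c-1)B^{1/2}b+B'\mathcal N(U)q\big]\big\rangle\end{aligned}$$

*satisfies $\mathcal Q(q,b)\ge\eta(\|q\|^2+\|b\|^2)$.*

*Proof.* First replace $U$ by a complex number $\zeta$ with $|\zeta|=1$, replace $B$ and $B'$ by $\sigma\in[0,L]$, and take real parts. For $\zeta\ne1$ put

$$\omega=\zeta^c,\qquad t=|1-\omega|,\qquad \mathcal L=\frac{\zeta}{c(1-\zeta)}-\kappa\mathcal K(\zeta).$$

Then $\mathcal N=\omega-(1-\omega)\mathcal L$. Since $|\mathcal K|\le1/c$, condition (A3) gives

$$\operatorname{Re}\mathcal L=-\frac1{2c}-\kappa\operatorname{Re}\mathcal K\ge-\frac12,\qquad |(1-\omega)\mathcal L|\le1+\frac t2 .$$

The coefficient of $|b|^2$ is $1$. The cross term has a coefficient of modulus $\sqrt\sigma\,t/|1-\sigma\omega|$. The coefficient of $|q|^2$ is

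$$\Pi=\operatorname{Re}\Big(1+\mathcal L+\frac{\sigma\mathcal N}{1-\sigma\omega}\Big)=\operatorname{Re}\frac{1+(1-\sigma)\mathcal L}{1-\sigma\omega}.$$

Writing $1-\sigma\bar\omega=(1-\sigma)+\sigma(1-\bar\omega)$, we obtain

$$\begin{aligned}|1-\sigma\omega|^2\Pi-\frac{\sigma t^2}4&=(1-\sigma)+\frac{\sigma t^2}4+(1-\sigma)^2\operatorname{Re}\mathcal L+\sigma(1-\sigma)\operatorname{Re}\big((1-\bar\omega)\mathcal L\big)\\&\ge\frac{(1-\sigma)^2}2-\frac{\sigma(1-\sigma)t}2+\frac{\sigma t^2}4\ \ge\ \frac{(1-L)^2}4 .\end{aligned}$$

By continuity and compactness, the scalar form is at least $2\eta_0(|q|^2+|b|^2)$ for some $\eta_0>0$ and all $(\zeta,\sigma)$.

Suppose that the lemma fails for each $\eta=1/j$, with counterexamples $B^{(j)}$. Then $\|UB^{(j)}-B^{(j)}U\|\le1/j$. Complexify, and pass to the $C^*$-algebra of bounded operator sequences modulo sequences that tend to zero in norm. There the classes of $U$ and $B$ commute, and $B'$ has the same class as $B$. By the Gelfand representation, the class of the self-adjoint $2\times2$ operator matrix of $\mathcal Q$ is at least $2\eta_0$. The matrices themselves are therefore at least $\eta_0$ for large $j$, a contradiction. □

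**Theorem 3.1.** *Suppose that Assumption 3.1 holds.*

1. *If $\nu>\nu_*$, then $\sup_N\mathrm{Lip}_N\le C$, and $\xi\mapsto w_\infty$ is $C$-Lipschitz on $\mathcal B_R$.*
2. *If $\nu=\nu_*$, then $\mathrm{Lip}_N\le\exp(C(1+\log N)^{2/3})$, and $\xi\mapsto w_\infty$ is Hölder on $\mathcal B_R$ of every order less than $1$.*
3. *If $\nu<\nu_*$, then $\mathrm{Lip}_N\le\exp(CN^\gamma)$.*

*Proof.* We first prove that

$$\mathrm{Lip}_N\le\exp(C\Phi_N).\tag{3.14}$$

Since $\mathcal B_R$ is convex, it suffices to fix $N$ and $\xi$ and to prove the Lipschitz estimate for all $\xi'$ sufficiently close to $\xi$.

Denote differences between the two runs by tildes, and put

$$W_n=\max_{1\le k\le n}\big(\|\tilde x_k\|^2+\|\tilde m_k\|^2\big).$$

Each step is Lipschitz, so $W_{k+1}\le CW_k$, and all differences at step $k$ have norm at most $C\sqrt{W_k}$. Let $A_k$ be the average of $\nabla^2g$ on the segment $[u_k,u_k']$, and $B_k$ its average on $[y_k,y_k']$. Then

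$$\tilde\Delta_k=A_k\tilde u_k-B_k\tilde y_k,\qquad \langle\tilde q_k,\tilde y_k\rangle\ge\langle B_k\tilde y_k,\tilde y_k\rangle\ge0 .\tag{3.15}$$

As $\xi'\to\xi$, we have $A_k\to\nabla^2g(u_k)$ and $B_k\to\nabla^2g(y_k)$ in norm for $k\le N$. We claim that, for $\xi'$ close to $\xi$,

$$W_{n+1}\le CW_1+C\sum_{k\le n}(\psi_k^2+N^{-2})W_k\qquad(n<N).\tag{3.16}$$

*Case $c\notin\mathbb N$.* Since $\tilde\Delta_k=A_k\tilde p_k+(A_k-B_k)\tilde y_k$,

$$\|\tilde\Delta_k\|^2\le\frac{1+L^2}2\|\tilde p_k\|^2+C(\psi_k^2+N^{-2})W_k .$$

Insert this into (3.5). The result bounds both $\|\tilde x_{n+1}\|^2$ and $\sum\|\tilde p_k\|^2$, and (3.4) then bounds $\|\tilde m_{n+1}\|^2$. This proves (3.16).

*Case $c\in\mathbb N$.* Lemma 3.2 gives $\|y_{k+1}-y_k\|\le C/\sqrt k$. Hence there is a constant $K$ such that $\|B_{k+1}-B_k\|\le\eta$ for $K\le k<N$, once $\xi'$ is close to $\xi$. Here $\eta$ is taken from Lemma 3.5. Since $W_K\le CW_1$, we need only treat $K\le n<N$.

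Continue $B_k$ as a constant sequence on each side of $[K,N]$. Let $q$ and $b$ be the sequences $\tilde q_k$ and $B_k^{1/2}\tilde y_k$, set to zero outside $[K,n]$. Set $\tilde\Delta_k=0$ for $k<K$. On $[K,n]$, the sequence $\tilde m$ equals $-\mathcal K(U)q$ up to a sequence of norm at most $C\sqrt{W_K}$. For $k\ge K+c$,

$$\tilde\Delta_k=B_{k-c}(\tilde u_k-\tilde y_{k-c})+B_{k-c}\tilde y_{k-c}-B_k\tilde y_k+(A_k-B_{k-c})\tilde u_k .$$

Identity (3.12) also holds for differences. Thus, on $[K,n]$,

$$(1-B'U^c)\tilde\Delta=(U^c-1)B^{1/2}b+B'\mathcal N(U)q+r,$$

where $r$ is supported on $[K,n]$ and

$$\|r\|^2\le CW_K+C\sum_{k\le n}(\psi_k^2+N^{-2})W_k .$$

The term $CW_K$ covers the first $c$ indices and the initial value of $\tilde m$.

All the operators here, including $(1-B'U^c)^{-1}$, are bounded and causal: their output at index $k$ uses only inputs at indices at most $k$. Since $q$ vanishes outside $[K,n]$, relations (3.3) and (3.15) give

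$$c\|\tilde x_{n+1}\|^2+2\mathcal Q(q,b)\le c\|\tilde x_K\|^2+C\|q\|\big(\sqrt{W_K}+\|r\|\big).$$

Lemma 3.5, Young's inequality and (3.4) prove (3.16).

Gronwall's inequality, Lemma 3.4 and (3.16) give (3.14). With (3.10), this proves all three bounds on $\mathrm{Lip}_N$. Weak lower semicontinuity of the norm completes part 1.

For part 2, apply (3.5) from index $N$ to the difference of any two runs. Lemma 3.3 gives $\sum_{k\ge N}\|\tilde\Delta_k\|^2\le C/N^2$, so

$$\|w_\infty-w_\infty'\|\le\exp(C\Phi_N)\|\xi-\xi'\|+C/N .$$

Take $N=\lceil1/\|\xi-\xi'\|\rceil$. □

## 4. Examples

We now show that the exponents $\nu_*$ and $\gamma$ are sharp for every parameter choice in Assumption 3.1. Let $\nu<\nu_*$, let $K$ be a large integer, and put $\lambda=1-1/K$. All constants are independent of $K$. Superscripts denote coordinates.

By (3.1), a scalar sequence $w_k=\zeta^k$ corresponds to $u_k=\mathcal U(\zeta)\zeta^k$ and $q_k=\mathcal V(\zeta)\zeta^k$, where

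$$\mathcal U(\zeta)=1+\theta(1-1/\zeta),\qquad \mathcal V(\zeta)=(1-\zeta)(1-\alpha/\zeta)/\delta .$$

In particular, $\mathcal V(\lambda)/\mathcal U(\lambda)=c/K+O(K^{-2})$ and $\mathcal V(-1)>0$.

We first construct a slow run in $\mathbb R^2$ whose gradient evaluation points are well separated. Its smooth term is

$$g_0(X)=\tfrac12(\sigma_1X_1^2+\sigma X_2^2),\qquad \sigma\in[L/4,L/2].$$

**Example 4.1** ($c\notin\mathbb N$). Take $h=0$. Let $\sigma_1=c/K+O(K^{-2})$ solve $\sigma_1(1-\sigma_1)=\mathcal V(\lambda)/\mathcal U(\lambda)$. Then $w_k=(\lambda^k/2,0)$ is a run, with $y_k=(1-\sigma_1)u_k$.

**Example 4.2** ($c\in\mathbb N$). Take $\sigma_1=1/(2K)$ and prescribe

$$w_k=\big(\lambda^k/2,\ \omega(-\lambda)^k\big),\qquad \omega=\omega_0K^{-3/2}.$$

This determines $u_k$ and $q_k$. Put $y_k=u_k-(I-\nabla^2g_0)^{-1}q_k$ and $s_k=q_k-\nabla g_0(y_k)$. The sequence is a run provided that $s_k\in\partial h(y_k)$.

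We have $s_k^{(1)}=\sigma_2y_k^{(1)}$ with $\sigma_2=(c-\frac12)/K+O(K^{-2})$. Also, $s_k^{(2)}$ and $y_k^{(2)}$ are $O(\omega\lambda^k)$. Define

$$h(X)=\sup_{k\ge1}\Big\{\frac{\sigma_2}2\big(y_k^{(1)}\big)^2+\langle s_k,X-y_k\rangle\Big\}.$$

At $X=y_j$, the $j$-th term exceeds the $k$-th, for $k\neq j$, by

$$\frac{\sigma_2}2\big(y_j^{(1)}-y_k^{(1)}\big)^2-s_k^{(2)}\big(y_j^{(2)}-y_k^{(2)}\big)\ge\Big(\frac1C-C\omega_0^2\Big)K^{-3}\lambda^{2\min(j,k)} .$$

For a small constant $\omega_0>0$ this is nonnegative, so $s_j\in\partial h(y_j)$. The function $h$ is convex and Lipschitz. Letting $k\to\infty$ shows that $h\ge0=h(0)$. Finally,

$$u_{k+c}^{(2)}-y_k^{(2)}=\omega(-\lambda)^k\Big[\big((-\lambda)^c-1\big)\mathcal U(-\lambda)+\frac{\mathcal V(-\lambda)}{1-\sigma}\Big].\tag{4.1}$$

As $K\to\infty$, the bracket tends to a limit that vanishes for at most one $\sigma$. Fix $\sigma$ different from that value.

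**Separation.** In both examples,

$$u_k^{(1)}=X^\circ\lambda^k,\qquad y_k^{(1)}=X^\circ\lambda^{k+c_K},$$

where $X^\circ\to1/2$ and $c_K\to c$ as $K\to\infty$. Choose $e_*\in(K+c_K,K+c_K+1)$ at distance at least $1/4$ from all the exponents $k$ and $k+c_K$. Call an evaluation point *early* if its exponent is less than $e_*$, and *late* otherwise. Both points of step $k$ are early if $k\le K$, and both are late if $k\ge K+c+2$.

Put

$$\ell=\frac{\ell_0}K,\qquad r=\begin{cases}r_0K^{-3/(2+\nu)},&c\notin\mathbb N,\\ r_0K^{-3/2},&c\in\mathbb N.\end{cases}$$

Embed the plane in $\mathbb R^4$ and use the scaled coordinates

$$Z=(X_1/\ell,\ X_2/r,\ X_3/r,\ X_4/r),\qquad Z_*=X^\circ\lambda^{e_*}/\ell .$$

For small constants $\ell_0,r_0\in(0,1]$ and large $K$, the following hold.

- Distinct early points are at least $10$ apart in the scaled coordinates. For the pairs $y_k,u_{k+c}$ of Example 4.2 this follows from (4.1). All other pairs are separated by their first coordinates.
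- Early points have $Z_1\ge Z_*+10$. Late points and the origin have $Z_1\le Z_*-10$.
- $r\le\ell$, $r^{2+\nu}\le K^{-3}$ and $r^\nu=r_0^\nu K^{-3a}$.

The next lemma prescribes tilted Hessians at the early points.

**Lemma 4.1.** *There are constants $\phi_0,t_0>0$ with the following property. Put $\phi=\phi_0r^\nu$, and assign to each early point $P$ a number $t_P$ with $|t_P|\le t_0\phi$. For large $K$ there is $g\in C^\infty(\mathbb R^4)$ that satisfies the Hessian bounds of Definition 2.1, has $g(0)=0$ and $\nabla g(0)=0$, and has the following gradients:*

- *at $(P,X_3,X_4)$ with $P$ early and $|(X_3,X_4)|\le r/4$,*
$$\nabla g=\big(\nabla g_0(P),\ \sigma(t_PX_3+X_4)(t_P,1)\big);$$
- *at $(P,X_3,X_4)$ with $P$ late and $|X_3|\le r$,*
$$\nabla g=\big(\nabla g_0(P),\ 0,\ (\sigma+\phi)X_4\big).$$

*Proof.* Fix four smooth functions.

- $\Theta$ is convex and nondecreasing, with $\Theta=0$ on $(-\infty,-1]$ and $\Theta(s)=s$ on $[1,\infty)$.
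- $b\ge0$ is convex, $b(s)=s^2/2$ on $[-1,1]$, and $b''$ has compact support.
- $\varrho$ is convex on $\mathbb R^4$, constant for $|Z|\le1/4$, and equal to $|Z|^2/2$ for $|Z|\ge1/2$. Such a function is obtained from $\nabla\varrho(Z)=\vartheta(|Z|)Z$ with $\vartheta$ nondecreasing from $0$ to $1$.
- $\chi$ equals $1$ for $|Z|\le1/2$ and is supported in $|Z|<1$.

Let $Z_P$ be the scaled position of $(P,0,0)$, and define

$$\Psi_P(Z)=\varrho(Z)-\frac{|Z|^2}2+\frac\sigma\phi\,\chi(Z)\Big(t_PZ_3Z_4+\frac{t_P^2}2Z_3^2\Big),$$

$$\Psi(Z)=\Theta\big(b(Z_3)+Z_1-Z_*\big)-\Theta(Z_1-Z_*)+\sum_{P\text{ early}}\Psi_P(Z-Z_P),$$

$$g(X)=g_0(X_1,X_2)+\frac{\sigma+\phi}2X_4^2+\phi r^2\Psi(Z).$$

The terms of the sum are supported in disjoint unit balls. On each such ball, the first two terms of $\Psi$ together equal $Z_3^2/2$. Also, $\Psi=0$ where $Z_1\le Z_*-2$ and $|Z_3|\le1$. The stated values and gradients follow by substitution.

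For convexity, consider $g/(\phi r^2)$ as a function of $Z$. Its explicit quadratic terms have second derivatives

$$Q_1=\frac{\sigma_1\ell^2}{\phi r^2}\ge\frac{\ell_0^2}{2\phi_0},\qquad Q_2=\frac\sigma\phi,\qquad Q_4=\frac\sigma\phi+1 .$$

For small $\phi_0$ and large $K$, these exceed $\max\{1,\sup\Theta''\}$. There are three regions.

1. Outside the unit balls, $\Theta(b(Z_3)+Z_1-Z_*)$ is convex, and $Q_1Z_1^2/2$ absorbs $-\Theta(Z_1-Z_*)$.
2. For $1/2\le|Z-Z_P|\le1$, the Hessian is at least $(1-Ct_0)I$, which is positive for small $t_0$.
3. For $|Z-Z_P|\le1/2$, the function equals, up to an affine term, the convex function
$$\varrho(Z-Z_P)+\frac{Q_1-1}2Z_1^2+\frac{Q_2-1}2Z_2^2+\frac\sigma{2\phi}(t_PZ_3+Z_4)^2 .$$

Thus $g$ is convex. The second and third derivatives of $\Psi$ are bounded by a constant independent of $\phi_0$ and $K$. Since $\ell\ge r$,

$$\nabla^2g\preceq(\sigma+C\phi)I,\qquad \|\nabla^2g(X)-\nabla^2g(X')\|\le C\phi\min\Big\{1,\frac{|X-X'|}r\Big\}\le C\phi_0|X-X'|^\nu .$$

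These bounds are as required when $\phi_0$ is small and $K$ is large. □

**Theorem 4.1.** *Suppose that (A2) and (A3) hold, that $0<\nu<\nu_*$, and that $\rho,R>0$.*

1. *For all large $K$, $\mathrm{Lip}_K\ge\exp(K^\gamma/C)$. This is attained by problems in $\mathbb R^4$ with $g\in C^\infty$, and with $h=0$ if $c\notin\mathbb N$.*
2. *There is a single problem in $\mathcal P_\nu(L,\rho)$ on $\ell^2$ for which $\xi\mapsto w_\infty$ is not Hölder of any positive order on $\mathcal B_R$.*

*Proof.* Take $h$ from Example 4.1 or 4.2, as a function of $(X_1,X_2)$ only. Let $\eta=\eta_0\phi$, with $\eta_0>0$ a small constant, and let $\Lambda=1+\eta^2$. We choose the tilts so that the last two coordinates of a run are

$$w_k^\perp=A\Lambda^k\big(1,(-1)^k\eta\big)\qquad(0\le k\le K+1).\tag{4.2}$$

For $k\le K$, assign the tilt $(-1)^kt$ to $y_k$ and the tilt $(-1)^kt'$ to $u_k$. Assign tilt $0$ to the other early points. Put

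$$\bar u=\big(\mathcal U(\Lambda),\eta\,\mathcal U(-\Lambda)\big),\quad \bar q=\big(\mathcal V(\Lambda),\eta\,\mathcal V(-\Lambda)\big),\quad n=(t,1)^T,\quad n'=(t',1)^T .$$

After reflecting the last coordinate at odd steps, we see that (4.2) solves the linear iteration given by the gradients in Lemma 4.1 exactly when

$$\bar q=\sigma nn^T\big(I-\sigma n'n'^T\big)\bar u .$$

Set $t=\bar q_1/\bar q_2$. Since $\mathcal V(\Lambda)=O(\eta^2)$ and $\mathcal V(-1)>0$, we have $t=O(\eta)$. The remaining equation is

$$\sigma(1+tt')(t'\bar u_1+\bar u_2)=t\bar u_1+\bar u_2-\bar q_2/\sigma .$$

Here $\bar u_1\to1$, while $\bar u_2$ and the right side are $O(\eta)$. The intermediate value theorem gives a solution $t'=O(\eta)$. For small $\eta_0$ the tilts satisfy the hypothesis of Lemma 4.1. We take $g$ from that lemma. The origin minimizes both $g$ and $h$, so the problem belongs to $\mathcal P_\nu(L,\rho)$.

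Let $A=A_0r\Lambda^{-K}$, with $A_0>0$ a small constant. Up to step $K$, the last two coordinates of the evaluation points have norm at most $CA_0r$. Only boundedly many further steps involve early points, so the same bound holds for those steps. For small $A_0$, the first gradient formula of Lemma 4.1 therefore applies at every early point.

After step $K$, the third component of the gradient vanishes. Thus $m_{k+1}^{(3)}=\alpha m_k^{(3)}$ for $k>K$, starting from $m_{K+1}^{(3)}=A_0r\eta^2$. The third coordinate of $w_k$ then remains in $[A_0r,CA_0r]$, and those of $u_k$ and $y_k$ remain in $[-r,r]$. By induction, the second gradient formula applies at every late point, and the first two coordinates follow the planar run throughout.

Let $\xi$ be the starting pair of this run, and let $\xi'$ be the starting pair with $A=0$. Both lie in $\mathcal B_1$ for large $K$, and

$$\|\xi-\xi'\|\le2A_0r\Lambda^{-K},\qquad \|w_N-w_N'\|\ge A_0r\quad(K\le N\le\infty).\tag{4.3}$$

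Moreover,

$$K\log\Lambda\ge\frac{K\eta^2}2\ge\frac{K^{1-6a}}C=\frac{K^\gamma}C .$$

This proves part 1.

For part 2, denote these problems by $(g_K,h_K)$. On the Hilbert direct sum of their spaces, put $g=\sum_Kg_K$ and $h=\sum_Kh_K$. Since $0\le g_K\le\frac L2|\cdot|^2$, the function $g$ is finite. Its Hessian is block diagonal and satisfies the same bounds. The function $h$ is proper, convex and lower semicontinuous, and $0\in\Gamma$.

A run that starts in one block stays in that block, so (4.3) holds for every large $K$ in this single problem. The separation $A_0r$ is a constant times a fixed negative power of $K$, whereas $\|\xi-\xi'\|\le\exp(-K^\gamma/C)$. No Hölder estimate can hold. □

**Remark 4.1.** By Remark 3.1, Theorem 4.1 applies to the self-adaptive algorithm of [6], with constant inertial and relaxation parameters, $\lambda_k=0$ and $\tau_1L\le\mu$. Its convergence theorem therefore cannot be strengthened to Hölder dependence on the starting points, even for a Lipschitz gradient and a Hölder Hessian of order below $\nu_*$.

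Three questions are not settled here.

- Theorem 3.1 does not cover variable parameters or step sizes.
- At $\nu=\nu_*$, we do not know whether the limit is Lipschitz.
- For integer $c$ the lower bound uses a nonzero $h$. For $h=0$ we have shown only that the critical exponent is at most $1/3$.
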